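# Identifying Causal Effects without Faithfulness in Probabilistic Models of Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that causal effects can be learned from relational data without assuming faithfulness. Relational mechanisms treat similarly related items symmetrically, and we prove that this symmetry rules out the cancellations that make causal direction ambiguous. Under a graphical condition on the skeleton, any two positive acyclic models with the same distribution agree on every intervention on whole items, whatever their causal orders and parameters. The condition is exact for simple relational models and for social networks: with three or more attributes, a connected network is identifiable if and only if it is neither a clique nor a star. We also give a uniformly consistent estimator from a single database of $n$ items with bounded degree. When the order of attributes within each class is known, its rate is $n^{-1/4}$, which is optimal.

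## 1. Introduction

Constraint-based causal discovery assumes *faithfulness*: every conditional independence in the data is implied by the causal graph. In this paper, we show that relational data can make this assumption unnecessary. We replace it with a condition on the relational skeleton, which is observed, and we obtain identification for all positive parameters, with no exceptional set and no restriction on functional form.

This paper contributes:

- A graphical condition under which the observational distribution determines how every item responds to interventions on other items (Section 4)
- A proof that the condition is also necessary for networks and for simple relational models, where stars and closed groups are the only obstructions (Section 5)
- A uniformly consistent estimator from one database, and a lower bound that matches it when there are two attributes or when the order within each class is known (Section 6)

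### 1.1 From Bivariate Orientation to Identification

Maier et al. (2013a) close their study of relational *d*-separation with an observation that has no counterpart for independent and identically distributed (IID) data. Two causes of a shared effect are marginally independent, whereas two effects of a shared cause are typically dependent. A single relational dependency can therefore be oriented.

This observation underlies the RCD algorithm (Maier et al., 2013b) and its successors (Lee and Honavar, 2016a,b). Their guarantees require faithfulness or its adjacency and orientation variants. They leave open whether relational structure itself determines causal direction, or does so only after inconvenient parameters have been excluded.

### 1.2 Why Removing Faithfulness Is Useful

Unfaithful parameters have measure zero, but nearly unfaithful parameters are common (Uhler et al., 2013). Because of them, causal effects cannot in general be estimated with uniform consistency from IID data when the causal order is unknown, even if faithfulness holds (Robins et al., 2003). No sample size guarantees a small error. The established remedies strengthen faithfulness (Zhang and Spirtes, 2003; Spirtes and Zhang, 2014).

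Our identification result covers the unfaithful parameters too, and it is stable under perturbation. It therefore yields finite-sample guarantees that need no lower bound on the strength of any dependency.

## 2. Example

Consider four employees and four products, where each product is developed by a different set of three employees. The competences of the employees are independent fair bits. The success of a product is the parity of its developers' competences, flipped with probability $0.1$.

The incidence matrix is invertible modulo 2, so the four successes are also independent fair bits. The distribution is unfaithful, and marginal independence supports both causal directions equally.

The direction is nevertheless determined. Given all other variables, the competences of two co-workers are dependent, while the successes of two products are independent. If success caused competence, two products would collide at their shared developers. Section 4 shows that the dependence created by such a collider cannot cancel, because each developer treats the two products symmetrically.

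Now consider a business unit that is the sole funder of its products. Its budget is a fair bit, and the success of each product is a noisy copy of the budget. Suppose its revenue is a fresh draw from the posterior distribution of the budget given the successes. The joint distribution is then symmetric in budget and revenue. Hence *Budget* → *Success* → *Revenue* cannot be distinguished from its reverse, for any number of products. Our results explain the difference between these two skeletons.

## 3. Concepts of Role Graphs and Models

We need only two facts about a skeleton: which items may influence each other, and which neighbors an item cannot tell apart.

**Definition 3.1 (Role graph)** A *role graph* $G$ is a finite simple undirected graph whose nodes are called *items*. Each item belongs to a *class*. The neighbors $N(j)$ of each item $j$ are partitioned into *roles*, and the members of a role belong to one class.

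Each class has its own attributes, each with a finite domain of at least two values. There are $k$ attributes in total. We write $j.X$ for attribute $X$ of item $j$. The *state* of $j$ is the tuple of its attribute values.

A relational schema, a skeleton, and a finite set of candidate relational paths define a role graph. Its items are the instances that carry attributes. The *terminal set* of a path at $j$ is the set of instances reached by following the path from $j$ without revisiting an instance reached at an earlier step. Two distinct items are adjacent if one lies in a terminal set of the other. Two neighbors of $j$ share a role if they have the same class and lie in exactly the same terminal sets of $j$.

**Example 3.1** A *network* has one class, and $N(j)$ is a single role. In a *simple* role graph, no two items of one class are adjacent, and the neighbors of $j$ in each class form one role. The simple relational models of Maier et al. (2013a, Section 6), whose schemas have no cycles and whose paths repeat no class, give simple role graphs on every skeleton. $\square$

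**Definition 3.2 (Model)** A *model* $\mathcal M$ on $G$ consists of a total order $\prec$ on the attributes and a *mechanism* $p_{j,X}$ for each variable $j.X$. The mechanism is a strictly positive conditional distribution for $j.X$, given the attributes of $j$ and of $N(j)$ that precede $X$. It is unchanged when the states of two items in the same role of $j$ are exchanged. The distribution of the model is $P=\prod_{j,X}p_{j,X}$.

Mechanisms may ignore any of their inputs. Thus every acyclic relational model with positive conditional distributions on multisets of parent values is a model in this sense. We do not assume that different items share parameters until Section 6. Throughout, primes refer to a second model $\mathcal M'$.

**Definition 3.3 (Response kernel)** The *response kernel* of item $j$ is $Q_j=\prod_X p_{j,X}$. For a set $C$ of items, $Q_C=\prod_{j\in C}Q_j$.

By the truncated factorization, $Q_C$ is the distribution of the states in $C$ when all other states are set by intervention. It is the factor $Q[C]$ of Tian and Pearl (2002). With the outside states fixed, $Q_C$ is a Bayesian network ordered by $\prec$. The chain rule therefore gives:

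> **(F)** For $j\in C$, the mechanism $p_{j,X}$ is the conditional distribution under $Q_C$ of $j.X$ given the attributes in $C$ that precede $X$.

**Definition 3.4 (Identifiability)** A role graph is *identifiable* if any two models on it with $P=P'$ satisfy $Q_j=Q'_j$ for every item $j$.

Equivalently, $P$ determines the effect of every intervention that sets the states of a set of items. In particular, it determines which attributes of which neighbors affect an item, and by how much.

Call an attribute $Y$ *private* in a model if no mechanism of any item depends on the $Y$-value of another item. Private attributes can be summed out.

**Lemma 3.1** *Let $Y$ be private. Put $Q_j^-=\sum_{j.Y}Q_j$ if $j$ carries $Y$, and $Q_j^-=Q_j$ otherwise. Then the $Q_j^-$ are the response kernels of a model on the remaining attributes, in the same order, whose distribution is the marginal of $P$.*

**Proof.** Only $Q_j$ involves $j.Y$, so the marginal of $P$ is $\prod_jQ_j^-$. For an attribute $X\ne Y$ of $j$, let $m_X$ be the sum of $Q_j^-$ over the attributes of $j$ that follow $X$. This function is positive and symmetric within roles. It depends only on $j.X$ and on attributes that precede $X$. Hence $m_X/\sum_{j.X}m_X$ is a mechanism. The product of these mechanisms telescopes to $Q_j^-$. $\blacksquare$

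Consequently, our models already allow hidden common causes of attributes of the same item.

## 4. Identification without Faithfulness

### 4.1 Channels and Witnesses

**Definition 4.1 (Symmetric pair)** Two distinct, non-adjacent items form a *symmetric pair* if they have a common neighbor and share a role at every common neighbor.

**Definition 4.2 (Channel)** An *arc* $(j,u)$ is an ordered pair of adjacent items, representing a possible influence of $u$ on $j$. A *move* replaces $u$ by an item in the same role of $j$, or replaces $j$ by an item in the same role of $u$. A *channel* is an equivalence class of arcs under moves. The arc $(j,u)$ is *witnessed* if $u$ belongs to a symmetric pair that has $j$ as a common neighbor.

**Example 4.1** The employees and products of Section 2 have two channels, one in each direction, and every arc is witnessed. In the path network $a-b-c-d$, the arc $(a,b)$ is not witnessed. It is one move from $(c,b)$, which is witnessed by the pair $b,d$. $\square$

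**Theorem 4.1** *If every channel of $G$ contains a witnessed arc, then $G$ is identifiable.*

The condition can be checked in time polynomial in the size of $G$. The two models being compared may have unrelated orders and arbitrary positive mechanisms.

**Corollary 4.1** *Under the same condition, suppose that $P=P'$ and that the two orders agree within each class. Then $p_{j,X}=p'_{j,X}$ for all $j$ and $X$.*

**Proof.** Apply Theorem 4.1 and then (F) with $C=\{j\}$. $\blacksquare$

For example, if each class has one attribute, then the distribution determines every effective dependency, its direction, and every interventional distribution.

### 4.2 Proof of Correctness

The proof has three steps. We show that a collider between a symmetric pair cannot cancel. We deduce that the last attribute of one model is private in every equivalent model. We then remove that attribute and repeat.

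For an attribute $Y$ and values $y,y'$, let $\Delta_uf$ be the change in $f$ when $u.Y$ changes from $y$ to $y'$. Statements about $\Delta_u$ are meant for all $y,y'$. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma 4.1** *Let $u,v$ be a symmetric pair, and let $Y$ be an attribute of their class. In any model, if $u.Y$ is independent of the state of $v$ given all other variables, then no mechanism of a common neighbor depends on $u.Y$.*

**Proof.** Let $C$ be the set of common neighbors, and fix the states outside $C\cup\{u,v\}$. Let $P_{ab}$ and $L_{ab}$ denote $P$ and $Q_C$ when $u$ has state $a$ and $v$ has state $b$. Each $L_{ab}$ is a probability distribution on the states of $C$. Since the pair is symmetric, $L_{ab}=L_{ba}$.

Every kernel $Q_i$ with $i\notin C$ involves at most one of $u$ and $v$. Therefore
$$\frac{P_{ab}P_{ba}}{P_{aa}P_{bb}}=\frac{L_{ab}^2}{L_{aa}L_{bb}}.$$
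Taking logarithms and averaging over the states of $C$ gives
$$\mathbb E_{L_{ab}}\!\left[\log\frac{P_{ab}P_{ba}}{P_{aa}P_{bb}}\right]=\mathrm{KL}(L_{ab}\Vert L_{aa})+\mathrm{KL}(L_{ab}\Vert L_{bb}).\tag{1}$$

Let $a$ and $b$ differ only in $Y$. The assumed independence says that $P_{bc}/P_{ac}$ does not depend on the state $c$ of $v$. Comparing $c=a$ with $c=b$ shows that the left side of (1) is zero. Hence $L_{ab}=L_{bb}$.

The kernels outside $C$ that involve $u$ do not involve $v$, so $L_{bc}/L_{ac}$ is also independent of $c$. It equals one at $c=b$, and thus for every $c$. So $Q_C$ does not depend on $u.Y$. By (F), neither does any mechanism in $C$. $\blacksquare$

**Lemma 4.2** *Suppose that every channel contains a witnessed arc and that $P=P'$. Then the last attribute $Y$ of $\mathcal M$ is private in $\mathcal M'$.*

**Proof.** Let $u$ be any item that carries $Y$. Since $Y$ is last in $\mathcal M$, we have $\Delta_u\log P=\Delta_u\log p_{u,Y}$. Computing the same quantity in $\mathcal M'$ gives
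$$\Delta_u\log p_{u,Y}-\Delta_u\log Q'_u=\sum_{i\in N(u)}\sum_W\Delta_u\log p'_{i,W}.\tag{2}$$

Call an arc $(j,u)$ *silent for $X$* if $p'_{j,X}$ does not depend on $u.Y$. We show that all such arcs are silent, by downward induction on $X$ in the order $\prec'$. It suffices to show that witnessed arcs are silent and that moves preserve silence.

(a) *Witnessed arcs.* The function $\Delta_u\log P$ involves only $u$ and its neighbors. So $u.Y$ is independent of the state of any non-neighbor given all other variables. Lemma 4.1, applied to $\mathcal M'$, shows that witnessed arcs are silent.

(b) *Replacing $u$.* This preserves silence because $p'_{j,X}$ is symmetric within the roles of $j$.

(c) *Replacing $j$.* Let $j$ and $j^*$ share a role at $u$, and suppose $(j^*,u)$ is silent for $X$. On the right side of (2), the terms with $W\succ'X$ vanish by induction, and the terms with $W\prec'X$ involve no $X$-value. Thus, for each neighbor $i$, the only term that can involve $i.X$ is $\Delta_u\log p'_{i,X}$.

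In particular, the right side does not depend on $j^*.X$. The left side is unchanged when the states of $j$ and $j^*$ are exchanged. So neither side depends on $j.X$, and neither does $\Delta_u\log p'_{j,X}$. This term is the log-ratio of two probability distributions for $j.X$. A constant log-ratio must be zero, so $(j,u)$ is silent. $\blacksquare$

**Proof of Theorem 4.1.** We use induction on $k$, allowing classes to have no attributes. The case $k=0$ is trivial.

Let $Y$ be last in $\mathcal M$. It is private in $\mathcal M$, and by Lemma 4.2 it is private in $\mathcal M'$. Lemma 3.1 gives two models with $k-1$ attributes and equal distributions. By induction, $Q_j^-=(Q'_j)^-$ for all $j$.

If $u$ carries $Y$, then $Q_u/Q_u^-$ and $Q'_u/(Q'_u)^-$ both equal the conditional distribution of $u.Y$ given all other variables. Hence $Q_u=Q'_u$. $\blacksquare$

### 4.3 One-to-Many Relationships and Longer Paths

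The argument extends to two situations in which a channel may have no witness. The first is the downward direction of a one-to-many relationship. Call $(j,u)$ *anchored* if $j$ belongs to a symmetric pair whose only common neighbor is $u$.

**Theorem 4.2** *Suppose that every channel contains a witnessed or anchored arc. If $P=P'$ and the two orders agree within each class, then all mechanisms of the two models coincide.*

**Proof.** In the induction of Lemma 4.2, we must also show that an anchored arc $(j,u)$ is silent for $X$. We may assume $Y\prec'X$, since otherwise $u.Y$ is not an input of $p'_{j,X}$.

The attribute $Y$ is last within its class in both orders, so $Q'_u$ does not depend on $j.X$. Let $j^*$ be the partner of $j$ in the symmetric pair. No other kernel involves both $j$ and $j^*$. Hence $j.X$ is independent of the state of $j^*$ given all other variables.

By Lemma 4.1, applied to $\mathcal M$, the mechanism $p_{u,Y}$ does not depend on $j.X$. So the left side of (2) does not depend on $j.X$, and silence follows as in (c). The proofs of Theorem 4.1 and Corollary 4.1 now apply unchanged. $\blacksquare$

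For a simple role graph with two classes, the hypothesis holds unless some component is a single edge. Relational bivariate orientation is therefore possible without faithfulness for one-to-many data as well.

The second situation involves paths that repeat classes. Call a model *separable* if each mechanism is unchanged when the values of any one attribute are permuted within a role. This holds whenever each parent relational variable enters through its own multiset of values.

**Theorem 4.3** *Consider a schema with binary relationships and attributes only on entities. Allow all relational paths that cross at most $h$ relationships. Suppose that every entity instance takes part in at least two instances of each relationship class in which its class participates. Suppose also that the skeleton, viewed as a multigraph on entity instances, has no cycle of length at most $4h$. Then separable models with equal distributions have equal response kernels.*

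**Proof.** We measure distance in the skeleton. By the condition on cycles, the roles of $j$ are its terminal sets, and the members of a role are equidistant from $j$.

Let $Y$ be last in $\mathcal M$, and suppose it is not private in $\mathcal M'$. Choose an item $j$ and a role through which a mechanism of $j$ in $\mathcal M'$ depends on $Y$, with the distance $r$ of the role as large as possible. Follow the corresponding relational path from $j$ along two different first edges. This gives members $u,v$ of the role at distance $2r$ from each other. The only item within distance $r$ of both is $j$.

Thus $Q'_j$ is the only kernel of $\mathcal M'$ that can depend on both $u.Y$ and $v.Y$, and no kernel of $\mathcal M$ does. Write $L_{yy'}$ for $Q'_j$ at $(u.Y,v.Y)=(y,y')$, with its other inputs fixed. Then $L_{yy'}L_{y'y}=L_{yy}L_{y'y'}$, and $L_{yy'}=L_{y'y}$ by separability. As in (1), it follows that $L_{yy'}=L_{y'y'}$.

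So $Q'_j$ does not depend on $u.Y$, or by symmetry on any $Y$-value in the role. By (F), this contradicts the choice of $j$. Hence $Y$ is private. Lemma 3.1 preserves separability, so the induction of Theorem 4.1 applies. $\blacksquare$

## 5. Stars and Groups Are the Obstructions

When does the condition of Theorem 4.1 fail, and does identification fail with it? Two configurations answer both questions for the main families of role graphs.

**Definition 5.1 (Star and group)** A *star* is an item $u$ together with one of its roles $\rho$, such that $\{u\}$ is a role of every $j\in\rho$. A *group* is a set $K$ of at least two items of one class, such that $K\setminus\{j\}$ is a role of every $j\in K$.

In a network, these are the components that are stars or cliques.

**Lemma 5.1** *Suppose every class has at least three attributes. If $G$ contains a star or a group, then it is not identifiable.*

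**Proof.** We describe binary attributes. For larger domains, split each domain into two parts, apply the construction to the parts, and draw uniformly within the selected part. Variables that are not mentioned are independent fair bits. A *noisy copy* is flipped with probability $0.1$.

*Star.* Choose distinct attributes $Z,Y$ of $u$ and a third attribute $X$ of the items in $\rho$. Let $Z\prec X\prec Y$. Each $j.X$ with $j\in\rho$ is a noisy copy of $u.Z$. Let $m(x)$ be the resulting distribution of these copies, and let $r(z\mid x)$ be the posterior of $u.Z$. This posterior is positive and symmetric in $x$, so we may use it as the mechanism of $u.Y$.

The joint distribution is $m(x)\,r(z\mid x)\,r(y\mid x)$. Exchanging the parts played by $Y$ and $Z$ gives a second model with the same distribution. For $j\in\rho$, the kernel $Q_j$ depends on $u.Z$ only in the first model.

*Group.* Choose attributes $W\prec X\prec Y$. If exactly two members $i,j$ of $K$ have $W=1$, let $i.Y$ be a noisy copy of $j.X$, and let $j.Y$ be a noisy copy of $i.X$. Every member can recognize this event from its own state and the multiset of the other members' states. So these rules define a model.

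The distribution is unchanged when all $X$-values are exchanged with the corresponding $Y$-values. Exchanging the two attributes therefore gives a second model with the same distribution and different kernels. $\blacksquare$

**Lemma 5.2** *Let $G$ be a network, a simple role graph, or a role graph with no cycles of length three or four. If $G$ contains no star and no group, then every arc is within four moves of a witnessed arc.*

**Proof.** In the last two families, any two members of a role form a symmetric pair. Consider an arc $(j,u)$. The role of $u$ that contains $j$ does not form a star with $u$. So it has a member $j^*$ at which the role of $u$ has at least two members. The arc $(j^*,u)$ is witnessed.

For a network, call an item *open* if it has two non-adjacent neighbors. Such neighbors form a symmetric pair. There are three cases for an arc $(j,u)$.

(a) If $j$ is open, one move suffices.

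(b) Suppose $j$ is not open and has degree at least two. Then $N(j)\cup\{j\}$ is a clique. It is not a group, so some $s\in N(j)$ has a neighbor outside it, and $s$ is open. Choose $w\in N(j)\setminus\{s\}$. Two moves lead through $(j,w)$ to $(s,w)$, and (a) applies.

(c) Suppose $j$ has degree one. Since there is no star, $u$ has a neighbor $j^*$ of degree at least two. One move leads to $(j^*,u)$, and (a) or (b) applies. $\blacksquare$

**Theorem 5.1** *Let $G$ belong to one of the families in Lemma 5.2, and let every class have at least three attributes. The following are equivalent:*

1. *$G$ is identifiable.*
2. *$G$ contains no star and no group.*
3. *Every channel of $G$ contains a witnessed arc.*

*In particular, a connected network with at least two items is identifiable if and only if it is neither a clique nor a star.*

**Proof.** Lemma 5.1 gives $1\Rightarrow2$, Lemma 5.2 gives $2\Rightarrow3$, and Theorem 4.1 gives $3\Rightarrow1$. $\blacksquare$

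The statement about connected networks also holds when items of equal degree must share their mechanisms. The constructions in Lemma 5.1 respect that requirement if a single edge is treated as a group.

## 6. Estimation from a Single Database

An analyst observes one draw from $P$, so estimation requires shared parameters. Give the roles of each item distinct labels from a fixed finite set, where a label determines the class of the role's members. In a relational model, the label records which paths reach the role. The *type* of an item consists of its class and the sizes of its labeled roles. A model is *tied* if items of the same type have the same mechanisms.

In this section, $G$ has $n$ items and maximum degree at most $d$. Domains have at most $q$ values, and mechanisms are bounded below by a constant $\lambda\in(0,1/q)$. Every arc is within $\ell$ moves of a witnessed arc; under the hypotheses of Lemma 5.2, $\ell=4$ suffices. Constants in $O(\cdot)$ depend only on $k,q,d,\lambda,\ell$, and the number of labels.

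We measure error by
$$\mathrm{err}(\hat Q,Q)=\frac1n\sum_j\lVert\hat Q_j-Q_j\rVert_\infty .$$

For two models, this controls all interventions on whole items simultaneously. The ancestors of an item's variables lie within distance $k$ of it. Its interventional distribution is therefore a marginal of a product of $O(1)$ nearby kernels, by a formula that does not involve the causal order. So the population average of any item-level outcome in $[0,1]$, under any such intervention, has error $O(\mathrm{err})$.

The main tool is a stable form of Theorem 4.1. Let $\mathrm{osc}_jf$ be the largest change in $f$ caused by changing the state of $j$. Call a positive sequence $(\delta_j)$ *slow* if $\delta_i\le2d\,\delta_j$ whenever $i$ and $j$ are adjacent.

**Lemma 6.1** *Let $(\delta_j)$ be slow, and suppose $\mathrm{osc}_j\log(P'/P)\le\delta_j$ for all $j$. Then*
$$\lVert\log Q'_j-\log Q_j\rVert_\infty=O(\delta_j^{\alpha})$$
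*with $\alpha=2^{1-k}$. If the two orders agree within each class, the bound holds with $\alpha=1/2$.*

**Proof.** See Appendix A.

**Theorem 6.1** *There is an estimator, computed from $G$ and one draw from $P$, such that*
$$\sup_{\mathcal M}\ \mathbb E\,\mathrm{err}(\hat Q,Q)=O\big(n^{-1/2^{k}}\big),$$
*where the supremum is over all tied models in all causal orders. If the order within each class is known, the bound is $O(n^{-1/4})$ for every $k$.*

**Proof.** See Appendix A.

**Theorem 6.2** *Let $X$ and $Y$ be distinct binary attributes of classes $A$ and $B$, where possibly $A=B$. Suppose that at least $\beta n$ items of $B$ have a neighbor in $A$. Then every estimator has worst-case expected error at least $c\beta n^{-1/4}$ over tied models, for a constant $c>0$. If $A\ne B$, this remains true when the order within each class is known.*

**Proof.** See Appendix A.

On these role graphs, the minimax rate is therefore exactly $n^{-1/4}$ for two attributes. The same rate holds for any number of attributes when $A\ne B$ and only the order across classes is unknown.

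## 7. Model Assumptions and Related Work

In this section, we examine the remaining assumptions and compare our results with the closest earlier work.

*Symmetry*: Symmetry within roles is built into relational models that aggregate parent values. It is the analogue of stratified interference (Hudgens and Halloran, 2008). It cannot be dropped, because every edge is a star when all roles are singletons.

*Positivity*: Deterministic attributes can defeat symmetry. On the path $a-b-c-d$, let $W$ indicate that an item has degree one. Then $b$ can single out $a$. The model in which $b.Y$ is a noisy copy of a fair bit $a.X$ has the same distribution as the model in which $a.X$ is a noisy copy of a fair bit $b.Y$.

*Causal sufficiency*: Lemma 3.1 permits hidden confounding within an item, but we exclude it between items. Some restriction is necessary, since the effects of a variable could always be attributed to a hidden copy of it. We also treat the skeleton as exogenous, which excludes latent homophily (Shalizi and Thomas, 2011).

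*Relational causal discovery*: Lee and Honavar (2015) show that abstract ground graphs are not complete for relational *d*-separation. Our proofs do not use them. Lee and Honavar (2016b) characterize the relational models that entail the same independencies under path semantics. We instead compare all models that produce the same distribution, including models that are not Markov equivalent. Arbour et al. (2016) orient a peer dependence between two attributes by comparing strengths of association in the two directions. Theorems 4.1 and 5.1 allow many attributes and arbitrary symmetric mechanisms, and they determine the networks on which identification is possible.

*Relational identification*: Ejaz and Bareinboim (2026) give identification criteria when a relational causal graph is supplied. They also show that, without one, some interventional distribution is unidentified whenever a class has more than one attribute. Under our assumptions, Theorem 4.1 confines this ambiguity to interventions that set some attributes of an item and leave others free.

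*Other sources of identification*: Restricted functional forms can identify causal order from IID data (Shimizu et al., 2006; Peters et al., 2014). Removing a last variable and recursing is a standard technique in that literature. Guo et al. (2023) orient graphs from exchangeable data with independently drawn mechanisms, assuming faithfulness.

*Peer effects*: In linear models with a known causal direction, closed groups cause the reflection problem (Manski, 1993), and non-adjacent neighbors can resolve it (Bramoullé et al., 2009). Symmetric pairs put the same configuration to a different use: they identify the direction itself, without linearity.

## 8. Discussion

We have shown that the symmetry of relational mechanisms can replace faithfulness. For networks and simple relational models, the obstructions are stars and groups. These are the structures of multilevel studies and of studies with closed peer groups. Overlapping relationships thus carry causal information that these two common designs lack.

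The results also apply to interventions on the skeleton. In a tied model, the distribution on any role graph is the product of the kernels of its item types. So the effect of adding or removing entities and relationships is identified whenever the resulting types occur in an observed, identifiable role graph.

Several questions remain open. We do not have an exact criterion for arbitrary role graphs. We do not know the best exponent in Theorem 6.1 when $k>2$ and the order within classes is unknown. Our rates also assume bounded degree and finite domains, and we have not optimized their constants.

## Appendix A. Proofs

The values of a slow sequence at items a bounded distance apart differ by a bounded factor, so we omit the index in local estimates. Constant multiples and square roots of slow sequences are slow. Since mechanisms are bounded below, we may truncate $\delta_j$ at a constant.

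We use three elementary facts.

- **(E1)** If the log-ratio of two distributions varies by at most $\eta$ over their domain, then its absolute value is at most $\eta$. The log-ratios of their conditional distributions are then at most $2\eta$ in absolute value.
- **(E2)** For distributions whose probabilities are bounded below by a constant, $\mathrm{KL}$ has the same order as the square of the largest absolute log-ratio. This follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.
- **(E3)** In a Bayesian network whose conditional probabilities are at least $\lambda$, every configuration of $m$ variables has probability at least $\lambda^m$.

To *freeze* inputs of a mechanism is to replace them by fixed values, one for each attribute. We first record how errors propagate along channels.

**Lemma A.1** *Let $\mathcal M'$ be a model, $Y$ an attribute, and $(\eta_j)$ a slow sequence. For each $u$ that carries $Y$, put $R_u=\sum_{j\in N(u)}\Delta_u\log Q'_j$. Assume the following for all $y,y'$.*

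*(i) $R_u$ is within $O(\eta_u)$ of a function of the states of $u$ and $N(u)$ that is symmetric within the roles of $u$.*

*(ii) $\Delta_u\log p'_{j,X}=O(\eta_j)$ whenever $j$ is a common neighbor of a symmetric pair $u,v$, the states of $u$ and $v$ agree outside $Y$, and $v.Y=y'$.*

*Then $\Delta_u\log p'_{j,X}=O(\eta_j)$ for every arc $(j,u)$ and every $X$.*

**Proof.** Let $u,v$ be a symmetric pair with common neighbors $C$. By (i), changing the state of $v$ changes $R_u$ by $O(\eta)$. Only the terms indexed by $C$ involve $v$. Moving $v$ to the state in (ii) therefore shows that $\Delta_u\log Q'_C=O(\eta)$ everywhere. By (F) and (E1), the conclusion holds for witnessed arcs.

Now use downward induction on $X$ in $\prec'$. A move that replaces $u$ preserves the bound by symmetry.

Suppose the bound holds for $(j^*,u)$, where $j^*$ and $j$ share a role at $u$. The terms of $R_u$ for attributes after $X$ are $O(\eta)$ by induction. Hence changing $j^*.X$ changes $R_u$ by $O(\eta)$. By (i), the same is true of changing $j.X$. So $\Delta_u\log p'_{j,X}$ varies by $O(\eta)$ with $j.X$, and it is $O(\eta)$ by (E1).

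There are $k$ stages with at most $\ell$ moves each, so the constants remain bounded. $\blacksquare$

**Proof of Lemma 6.1.** Put $h_{j,X}=\log p'_{j,X}-\log p_{j,X}$ and $H=\sum_{j,X}h_{j,X}=\log(P'/P)$.

**Arbitrary orders.** We use induction on $k$. For $k=1$, mechanisms have no inputs and (E1) applies.

Let $Y$ be last in $\mathcal M$. Then
$$R_u=\Delta_u\log p_{u,Y}-\Delta_u\log Q'_u+\Delta_uH,$$
which gives (i) with $\eta=\sqrt\delta$. For states $a,b$ that differ only in $Y$, the logarithm on the left of (1) is zero for $P$, so it is at most $2\delta_u$ for $P'$. Identity (1), with (E2), (E1), and (F), gives (ii) with the same $\eta$.

Obtain $\mathcal M''$ from $\mathcal M'$ by freezing the neighbors' $Y$-values in every mechanism. By Lemma A.1, this changes each log-kernel by $O(\sqrt\delta)$. So $\mathrm{osc}_j\log(P''/P)=O(\sqrt{\delta_j})$.

The attribute $Y$ is private in both $\mathcal M$ and $\mathcal M''$. By (E1), the conditional distributions $Q_u/Q_u^-$ and $Q''_u/(Q''_u)^-$ of $u.Y$ given all other variables have log-ratio $O(\sqrt\delta)$. Dividing out these local factors shows that the reduced models of Lemma 3.1 satisfy the hypothesis with a constant multiple of $\sqrt\delta$. Their mechanisms are mixtures of the unreduced ones, so they are still at least $\lambda$.

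By induction, the reduced log-kernels differ by $O\big((\sqrt\delta)^{2^{2-k}}\big)=O(\delta^{2^{1-k}})$. Restoring the conditional distributions of $Y$ proves the claim.

**Orders that agree within classes.** We show by induction on final segments $T$ of $\prec$ that:

- **(A)** For $X\in T$, we have $h_{j,X}=O(\sqrt\delta)$.
- **(B)** For $X\notin T$, changing the inputs of $p'_{j,X}$ that lie in $T$ changes its logarithm by $O(\sqrt\delta)$.

Both statements are vacuous for $T=\emptyset$. Statement (A) for the set of all attributes proves the lemma. Assume both for $T$. Let $S$ be the complement of $T$, and let $Y$ be the last attribute of $S$ under $\prec$.

*Step 1: Reduction to $S$.* Let $\tilde{\mathcal M}$ be the model on $S$ whose mechanisms $\tilde p_{j,X}$ are those of $\mathcal M'$ with the inputs in $T$ frozen. Let $P_S=\prod_{j}\prod_{X\in S}p_{j,X}$. Evaluating $H$ at the frozen values and using (A) gives
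$$\mathrm{osc}_j\log(\tilde P/P_S)=O(\sqrt{\delta_j}).\tag{3}$$
Since $Y$ is last in $P_S$, hypothesis (i) holds for $\tilde{\mathcal M}$ with $\eta=\sqrt\delta$, as above.

Let $\kappa$ be the smallest number such that $\lvert\Delta_u\log\tilde p_{j,X}\rvert\le\kappa\sqrt{\delta_j}$ for all arcs $(j,u)$ and all $X\in S$. We will show that $\kappa=O(1)$.

*Step 2: Four coupled distributions.* Fix a symmetric pair $u,v$ that carries $Y$, two values $y,y'$, and a common value $w$ for their other attributes in $S$. For $z\in\{y,y'\}^2$, generate a configuration in three stages:

1. Draw the $S$-values of all other items from $\tilde{\mathcal M}$, under the intervention that sets $u$ to $(w,y)$ and $v$ to $(w,y')$.
2. Reset $(u.Y,v.Y)$ to $z$, leaving the other $S$-values unchanged.
3. Draw the $T$-values from the mechanisms of $\mathcal M'$ in the order $\prec'$, holding the $S$-values fixed.

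Write $\mathbb E_z$ for the resulting expectation, and define
$$Df=\mathbb E_{yy}f+\mathbb E_{y'y'}f-\mathbb E_{yy'}f-\mathbb E_{y'y}f.$$
Use the same random seeds for all four values of $z$. The configurations then differ only within distance $k$ of $\{u,v\}$. Therefore $DH=O(\delta)$, and $Dh_{j,X}=0$ except for $O(1)$ nearby items. We now evaluate the remaining terms.

*Step 3: Terms with $X\in T$.* For each $W\in T$, obtain $p^\circ_{i,W}$ from $p'_{i,W}$ by freezing the inputs that follow $W$ under $\prec$. The mechanism $p_{i,W}$ has no such inputs. By (A), $p^\circ_{i,W}$ is thus within $O(\sqrt\delta)$ of both $p_{i,W}$ and $p'_{i,W}$.

Using $p^\circ$ in stage 3 changes the distribution of the arguments of $h_{j,X}$ by $O(\sqrt\delta)$ in total variation, since they have $O(1)$ ancestors. Because $h_{j,X}=O(\sqrt\delta)$, its expectation changes by $O(\delta)$.

After this replacement, every proper descendant of $j.X$ follows $X$ in both orders. Every other argument of $h_{j,X}$ precedes $X$ in at least one order. So the conditional expectation of $h_{j,X}$ given the non-descendants of $j.X$ is
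$$\mathrm{KL}(p^\circ_{j,X}\Vert p_{j,X})-\mathrm{KL}(p^\circ_{j,X}\Vert p'_{j,X})=O(\delta).$$
Hence $Dh_{j,X}=O(\delta)$.

*Step 4: Terms with $X\in S$.* The function $\log p_{j,X}$ involves only $S$-values, and at most one of $u.Y$ and $v.Y$. So $D\log p_{j,X}=0$.

If $j\in\{u,v\}$, then $X\preceq'Y$ because the orders agree within classes. The inputs of $p'_{j,X}$ are then unaffected by $z$, so $D\log p'_{j,X}=0$ as well.

Let $j\notin\{u,v\}$. Write $r_z$ for $\tilde p_{j,X}$ evaluated at $(u.Y,v.Y)=z$, and put $r=r_{yy'}$. For every $z$, the conditional distribution of $j.X$ given all attributes that precede it under $\prec'$ is $r$. Therefore
$$\mathbb E_z\log p'_{j,X}=\mathbb E\Big[\sum r\log r\Big]-\mathbb E_z\,\mathrm{KL}(r\Vert p'_{j,X}),$$
where the first term does not depend on $z$. By (B), (E2), and the definition of $\kappa$,
$$\mathrm{KL}(r\Vert p'_{j,X})-\mathrm{KL}(r\Vert r_z)=\mathrm{KL}(r_z\Vert p'_{j,X})+\sum(r-r_z)\log\frac{r_z}{p'_{j,X}}=O\big((1+\kappa)\delta\big).$$
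Up to an error of this order, $-Dh_{j,X}$ is the expectation of
$$\mathrm{KL}(r\Vert r_{yy})+\mathrm{KL}(r\Vert r_{y'y'})-\mathrm{KL}(r\Vert r_{yy'})-\mathrm{KL}(r\Vert r_{y'y}).\tag{4}$$

If $j$ is not a common neighbor, then $r_z$ depends on at most one coordinate of $z$, and (4) is zero. If $j$ is a common neighbor, then $r_{y'y}=r_{yy'}=r$, and (4) is a sum of two non-negative terms.

*Step 5: Conclusion.* Sum these estimates and use $DH=O(\delta)$. For every common neighbor $j$ and each of its attributes $X\in S$, we obtain
$$\mathbb E\,\mathrm{KL}(r_{yy'}\Vert r_{y'y'})=O\big((1+\kappa)\delta\big).$$
By (E3), this bound holds at every configuration of the other inputs. By (E2), hypothesis (ii) holds for $\tilde{\mathcal M}$ with $\eta=\sqrt{(1+\kappa)\delta}$. Lemma A.1 gives $\kappa=O(\sqrt{1+\kappa})$, so $\kappa=O(1)$.

For $X\in S\setminus\{Y\}$, an item's own $Y$-value is not an input of $p'_{j,X}$, because the orders agree within classes. Together with (B), the bound on $\kappa$ therefore proves (B) for $T\cup\{Y\}$.

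Finally, (3) and the bound on $\kappa$ show that $\log(\tilde p_{u,Y}/p_{u,Y})$ varies by $O(\sqrt\delta)$ with $u.Y$. By (E1) and (B), we get $h_{u,Y}=O(\sqrt\delta)$. This proves (A) for $T\cup\{Y\}$. $\blacksquare$

**Proof of Theorem 6.1.** Let $f_j(\mathcal M)$ be the joint distribution of the states within distance two of $j$. Call two items *similar* if their rooted neighborhoods of radius $k+2$ are isomorphic, preserving types and role labels. Fix such isomorphisms. There are $O(1)$ similarity classes. For any tied model, the items in similarity class $t$ have a common value $f_t(\mathcal M)$.

Let class $t$ have $n_t$ items, and let $\hat f_t$ be the empirical distribution of the configurations observed around them. Configurations around items more than $2k+4$ apart have disjoint ancestors, so they are independent. Hence $\mathbb E\lVert\hat f_t-f_t(\mathcal M)\rVert_2^2=O(1/n_t)$.

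Let $\hat{\mathcal M}$ minimize
$$\sum_tn_t\lVert f_t(\hat{\mathcal M})-\hat f_t\rVert_2^2$$
over the compact set of tied models with mechanisms at least $\lambda$. If the order within classes is known, restrict to models that respect it. Comparing with the true model and using the triangle inequality gives
$$\mathbb E\sum_j\lVert f_j(\hat{\mathcal M})-f_j(\mathcal M)\rVert_2^2=O(1).$$

The conditional distribution of the state of $j$ given all other states involves only items within distance two. It is therefore a conditional distribution of $f_j$, whose entries are bounded below by (E3). So $o_j=\mathrm{osc}_j\log(\hat P/P)$ satisfies $\mathbb E\sum_jo_j^2=O(1)$.

Define
$$\delta_j=\frac1n+\max_i\,(2d)^{-\mathrm{dist}(i,j)}\,o_i .$$
This sequence is slow and dominates $(o_j)$. At most $d^r$ items lie at distance $r$ from any item, so $\mathbb E\sum_j\delta_j^2=O(1)$. Lemma 6.1 and Jensen's inequality give
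$$\mathbb E\,\mathrm{err}(\hat Q,Q)=O\Big(\mathbb E\,\frac1n\sum_j\delta_j^{\alpha}\Big)=O(n^{-\alpha/2}).\qquad\blacksquare$$

**Proof of Theorem 6.2.** Code the two attributes as $x_u,y_j\in\{-1,1\}$. For $j\in B$, let $a_j$ be the sum of $x_u$ over its neighbors in $A$. For $u\in A$, let $b_u$ be the sum of $y_j$ over its neighbors in $B$.

In $\mathcal M$, the mechanism of $j.Y$ is $(1+\theta y_ja_j)/2$. In $\mathcal M'$, the mechanism of $u.X$ is $(1+\theta x_ub_u)/2$. All other mechanisms are uniform. Both models are tied, and for small $\theta$ their mechanisms are at least $\lambda$. If $A\ne B$, both are compatible with any given order within classes.

We have
$$\mathrm{KL}(P\Vert P')=\sum_j\mathbb E_P\log(1+\theta y_ja_j)-\sum_u\mathbb E_P\log(1+\theta x_ub_u).$$
Expand the logarithms to third order. The remainders contribute $O(n\theta^4)$.

- The linear terms cancel, because $\sum_jy_ja_j=\sum_ux_ub_u$.
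- Let $e$ be the number of arcs $(j,u)$ with $j\in B$ and $u\in A$. Then $\sum_j\mathbb Ea_j^2=e$. Since $\mathbb E[y_iy_j]=O(\theta^2)$ for $i\ne j$, we also have $\sum_u\mathbb Eb_u^2=e+O(n\theta^2)$. So the quadratic terms contribute $O(n\theta^4)$.
- The moments $\mathbb E(y_ja_j)^3$ and $\mathbb E(x_ub_u)^3$ are polynomials in $\theta$ of bounded degree with bounded coefficients, and they vanish at $\theta=0$. So the cubic terms contribute $O(n\theta^4)$.

Take $\theta=c_0n^{-1/4}$ with $c_0$ small enough that $\mathrm{KL}(P\Vert P')\le1/2$. By Pinsker's inequality, the total variation distance between $P$ and $P'$ is then at most $1/2$.

If $j\in B$ has a neighbor in $A$, flipping $j.Y$ changes $Q_j$ by at least $2q^{-k}\theta$ at some configuration, and it never changes $Q'_j$. Hence $\mathrm{err}(Q,Q')\ge\beta q^{-k}\theta$.

We finish with Le Cam's two-point argument. For any estimator, the triangle inequality shows that its expected errors under the two models sum to at least
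$$\mathrm{err}(Q,Q')\sum\min(P,P')\ \ge\ \tfrac12\beta q^{-k}\theta .$$
The larger of the two is therefore at least $c\beta n^{-1/4}$. $\blacksquare$
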